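# The real angular stability radius of an arbitrary square matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real angular stability radius of $M\in\mathbb C^{n\times n}$ is the infimum of the largest phase over all real strictly accretive $\Delta$ that make $I+M\Delta$ singular. Khong, Mao, Qiu and Ringh computed it for complex symmetric sectorial matrices with phases in $(-\pi,\pi)$, and asked what happens without symmetry and without sectoriality. We determine it for every complex matrix of order $n\ge2$. Outside an explicit degenerate case, where it is zero, the radius is read off from the signs of the second and third eigenvalues of a two-parameter family of real symmetric $2n\times2n$ matrices. For sectorial $M$ with phases in $(-\pi,\pi)$, a finite radius is attained and is given by a quasiconvex minimization in one variable. If the phases lie in $(0,\pi)$, the function to be minimized is the second largest phase of an explicit $2n\times 2n$ matrix. This is a phase counterpart of the second-singular-value formula for the real stability radius.

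## 1 Introduction

A structured stability radius measures how large a perturbation $\Delta$ from a prescribed class must be before $I+M\Delta$ becomes singular [4]. When size is measured by the spectral norm and $\Delta$ is complex, the radius is $1/\sigma_1(M)$. For real $\Delta$ and $M=X+\mathrm iY$, Qiu, Bernhardsson, Rantzer, Davison, Young and Doyle [9] proved that its reciprocal is

$$
\inf_{\gamma\in(0,1]}\sigma_2\left(\begin{bmatrix}X&-\gamma Y\\ \gamma^{-1}Y&X\end{bmatrix}\right). \tag{1}
$$

One can also measure $\Delta$ by its phases. For complex perturbations and sectorial $M$ with phases in $(-\pi,\pi)$, the resulting radius $\theta_{\mathbb C}(M)$ was found in [10]. The real version $\theta_{\mathbb R}(M)$ was introduced by Khong, Mao, Qiu and Ringh [6]. Their main result [6, Thm. 3.1 and Cor. 3.6] concerns diagonal, and more generally complex symmetric, sectorial matrices with phases $\pi>\mu_1\ge\dots\ge\mu_n>-\pi/2$. It gives

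$$
\theta_{\mathbb R}(M)=\arccos\left(-\frac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}\right) \tag{2}
$$

when $\mu_1+\mu_2>\pi$, and $\theta_{\mathbb R}(M)=\infty$ otherwise. They also exhibit nonsymmetric matrices for which the real and complex radii agree [6, Prop. 2.4], so the phases alone do not determine $\theta_{\mathbb R}$. General sectorial matrices and nonsectorial matrices are both left open in [6, Sec. 5], and we know of no later treatment of either.

**Remark 1.1.** Woolcock and Schmid [11] study a related problem, with complex block diagonal phase-bounded perturbations, and obtain upper and lower bounds. Their perturbation classes do not impose realness.

In this paper we answer both questions. For $n\ge2$ we attach to $M$ a family of complex symmetric $2n\times2n$ matrices $M_\gamma$, $0\le\gamma\le1$. Except in a degenerate case where the radius vanishes, we show that the inertia of $\operatorname{Im}(e^{-\mathrm i\varphi}M_\gamma)$ determines $\theta_{\mathbb R}(M)$. The result is simplest when $M$ is sectorial with phases in $(0,\pi)$. Then

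$$
\theta_{\mathbb R}(M)=\pi-\inf_{\gamma\in(0,1]}\phi_2(M_\gamma) \tag{3}
$$

if the right-hand side is less than $\pi/2$, and the radius is infinite otherwise. Here $\phi_2$ is the second largest phase, so (3) parallels (1). When the numerical range of $M$ meets the negative real axis, a second-eigenvalue test may be insufficient, and the third eigenvalue then gives the answer.

Section 2 states the problem, reduces it to an inequality between quadratic forms, and defines $M_\gamma$. Section 3 contains the results for arbitrary matrices (Theorem 3.1) and for sectorial matrices (Theorem 3.2), with some consequences. The two theorems are proved in Section 4, and Section 5 concludes. Appendix A proves a sharp bound on the radius in terms of the phases.

## 2 Background, problem formulation, and a first reduction

**Notation.** Throughout, $n\ge2$ and $M=X+\mathrm iY$ with $X,Y\in\mathbb R^{n\times n}$. Real and imaginary parts of vectors and matrices are taken entrywise. We write $\mathrm H(A)=(A+A^*)/2$ and $\operatorname{sym}(A)=(A+A^T)/2$, and call $A$ strictly accretive if $\mathrm H(A)\succ0$. Eigenvalues of a real symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We identify $w\in\mathbb C^n$ with $(\operatorname{Re}w,\operatorname{Im}w)\in\mathbb R^{2n}$. A dot denotes the Euclidean inner product on $\mathbb R\times\mathbb C\cong\mathbb R^3$ or on its subspace $\mathbb R^2$. Finally,

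$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&1\\-\mathrm i&\mathrm i\end{bmatrix}.
$$

The matrix $U$ is unitary, and $U^TU=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

### 2.1 Sectorial matrices and their phases

We recall some facts from [10]. A matrix $A\in\mathbb C^{n\times n}$ is *sectorial* if $w^*Aw\ne0$ for all $w\ne0$. In that case

$$
A=T^*\operatorname{diag}(e^{\mathrm i\phi_1(A)},\dots,e^{\mathrm i\phi_n(A)})T,
$$

where $T$ is invertible, $\phi_1(A)\ge\dots\ge\phi_n(A)$, and $\phi_1(A)-\phi_n(A)<\pi$. The *phases* $\phi_j(A)$ are unique up to a common multiple of $2\pi$ and are invariant under congruence. As $w$ ranges over the nonzero vectors, $\angle w^*Aw$ fills the interval $[\phi_n(A),\phi_1(A)]$. In particular, a compression $R^*AR$ with $R$ of full column rank has its phases in this interval.

For strictly accretive matrices we take the phases in $(-\pi/2,\pi/2)$. By [6, Lemma 4.2], if $H\succ0$ is a real $2\times2$ matrix and $\kappa\in\mathbb R$, then the phases of $H+\kappa J$ are

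$$
\pm\arctan\bigl(|\kappa|/\sqrt{\det H}\bigr). \tag{4}
$$

### 2.2 Problem formulation and reduction to vectors

Call $\Delta\in\mathbb R^{n\times n}$ *destabilizing* if $\mathrm H(\Delta)\succ0$ and $\det(I+M\Delta)=0$. Following [6], set

$$
\theta_{\mathbb R}(M)=\inf\{\phi_1(\Delta):\Delta\text{ is destabilizing}\}\in[0,\pi/2)\cup\{\infty\}. \tag{5}
$$

This definition makes sense for every $M$, and $\theta_{\mathbb R}(\overline M)=\theta_{\mathbb R}(M)$. The complex radius $\theta_{\mathbb C}(M)$ is the infimum of $\max_j|\phi_j(\Delta)|$ over complex sectorial $\Delta$ with $\det(I+M\Delta)=0$. For sectorial $M$ with phases in $(-\pi,\pi)$, it equals $\min\{\pi-\phi_1(M),\pi+\phi_n(M)\}$ [10, Thm. 8.1].

We work with two Hermitian forms and one complex quadratic form:

$$
a(w)=-\operatorname{Re}(w^*Mw),\qquad b(w)=\operatorname{Im}(w^*Mw),\qquad c(w)=w^TMw.
$$

If $w=x+\mathrm iy$ and $Mw=u+\mathrm iv$ with $x,y,u,v$ real, then

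$$
a=-x^Tu-y^Tv,\qquad b=x^Tv-y^Tu,\qquad c=x^Tu-y^Tv+\mathrm i(x^Tv+y^Tu). \tag{6}
$$

When $a(w)>|c(w)|$, put

$$
\vartheta(w)=\arctan\frac{|b(w)|}{\sqrt{a(w)^2-|c(w)|^2}}.
$$

We call $M$ *degenerate* if some $x\in\mathbb R^n$ satisfies $Yx=0$ and $x^TXx<0$. The lower bound in the next proposition is the witness-plane compression of [6, Sec. 4.2]. The construction in part (ii) shows that this compression loses nothing.

**Proposition 2.1 (Reduction to vectors).**

(i) If $M$ is degenerate, then $\theta_{\mathbb R}(M)=0$.

(ii) Suppose $a(w)>|c(w)|$. Let $Z=[x\ \ y]$ and $N=-[u\ \ v]$, and let $\Pi$ be the orthogonal projector onto $\ker N^T$. Then

$$
\Delta_w=Z(Z^TN)^{-1}Z^T+\Pi
$$

is destabilizing, and $\phi_1(\Delta_w)=\vartheta(w)$.

(iii) If $M$ is not degenerate, then $\theta_{\mathbb R}(M)=\inf\{\vartheta(w):a(w)>|c(w)|\}$.

*Proof.* We use $\det(I+M\Delta)=\det(I+\Delta M)$ throughout.

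(i) Let $\Delta$ be the sum of $xx^T/(-x^TXx)$ and the orthogonal projector onto $(Xx)^\perp$. Then $\Delta\succ0$ and $\Delta Mx=-x$.

(ii) For every $w$, (6) gives

$$
K:=Z^TN=\frac12\begin{bmatrix}a-\operatorname{Re}c&-\operatorname{Im}c\\-\operatorname{Im}c&a+\operatorname{Re}c\end{bmatrix}+\frac b2J.
$$

The symmetric part has eigenvalues $(a\pm|c|)/2$. Thus $K$ is strictly accretive exactly when $a>|c|$. In that case both $K$ and $K^T$ have phases $\pm\vartheta(w)$, by (4).

Write $\Pi=QQ^T$, where $Q$ has $n-2$ orthonormal columns. Since $N^TZ$ is invertible and $N^TQ=0$, the matrix $[Z\ \ Q]$ is invertible. Moreover,

$$
\Delta_w=[Z\ \ Q]\,(K^{-1}\oplus I)\,[Z\ \ Q]^T,\qquad K^{-1}=K^{-1}K^TK^{-T}.
$$

So $\Delta_w$ is congruent to $K^T\oplus I$, and is strictly accretive with largest phase $\vartheta(w)$. Finally, $\Delta_wN=Z$, which means that $\Delta_wMw=-w$.

(iii) Let $\Delta$ be destabilizing, and choose $w\ne0$ with $\Delta Mw=-w$. Then $\Delta N=Z$. If $Z$ had rank one, we could rescale $w$ to be real. Then $Mw=-\Delta^{-1}w$ would be real and $w^TMw<0$, so $M$ would be degenerate. Hence $Z$ and $N$ have rank two, and $K^T=N^T\Delta N$ is a compression of $\Delta$. It follows that $a(w)>|c(w)|$ and $\vartheta(w)\le\phi_1(\Delta)$. Part (ii) gives the reverse inequality between the infima. ∎

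For $k>0$, call $w$ a *$k$-witness* if

$$
a(w)>\sqrt{k^2b(w)^2+|c(w)|^2}.
$$

For nondegenerate $M$ and $0<\theta<\pi/2$, Proposition 2.1 says that

$$
\theta_{\mathbb R}(M)<\theta\iff\text{there is a $k$-witness with }k=\cot\theta. \tag{7}
$$

### 2.3 A two-parameter family of symmetric matrices

For $\gamma\in[0,1]$ and $\varphi\in(0,\pi)$, define

$$
M_\gamma=\operatorname{sym}\left(\begin{bmatrix}I&\mathrm i\gamma I\\-\mathrm i\gamma I&\gamma^2I\end{bmatrix}\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}\right),\qquad
L(\gamma,\varphi)=\operatorname{Im}(e^{-\mathrm i\varphi}M_\gamma),
$$

and put $d(\gamma,\varphi)=\min\{\varphi,\pi-\varphi\}$. The matrix $L(\gamma,\varphi)$ is real symmetric of order $2n$.

A change of variables makes this family affine, up to a positive factor. For $p=(t,s)$ in the half-plane $\mathbb H=\mathbb R\times[0,\infty)$, let

$$
q_p=a-tb-s\operatorname{Re}c.
$$

This is a quadratic form on $\mathbb R^{2n}$, whose eigenvalues we denote by $\ell_1(p)\ge\dots\ge\ell_{2n}(p)$. For $\xi=(x,y)$ we have

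$$
\xi^TM_\gamma\xi=x^Tu+\gamma^2y^Tv+\mathrm i\gamma(x^Tv-y^Tu).
$$

Together with (6), this gives

$$
\xi^TL(\gamma,\varphi)\xi=\frac{(1+\gamma^2)\sin\varphi}{2}\,q_{\Phi(\gamma,\varphi)}(w),\qquad
\Phi(\gamma,\varphi):=\left(\frac{-2\gamma\cot\varphi}{1+\gamma^2},\ \frac{1-\gamma^2}{1+\gamma^2}\right). \tag{8}
$$

Hence $\lambda_j(L)$ and $\ell_j\circ\Phi$ have the same sign. The map $\Phi$ is a homeomorphism from $(0,1]\times(0,\pi)$ onto $\mathbb R\times[0,1)$, and it sends the edge $\gamma=0$ to the point $(0,1)$. Set

$$
|p|_k=\sqrt{t^2/k^2+s^2},\qquad \mathcal D_k=\{p\in\mathbb H:|p|_k\le1\}.
$$

At $(t,s)=\Phi(\gamma,\varphi)$ we have $|t|=\sqrt{1-s^2}\cot d$. Therefore, for $k=\cot\theta$,

$$
\Phi(\{d\ge\theta\})=\mathcal D_k,\qquad \Phi^{-1}(\mathcal D_k)=\{d\ge\theta\}\cup\{\gamma=0\}. \tag{9}
$$

## 3 Main results

Let

$$
\mathcal Z=\{(\gamma,\varphi)\in[0,1]\times(0,\pi):\lambda_2(L(\gamma,\varphi))\le0\}.
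$$

By an *island* we mean a connected component $\mathcal C$ of

$$
\{(\gamma,\varphi)\in(0,1]\times(0,\pi):\lambda_3(L(\gamma,\varphi))>0\}
$$

such that $\inf_{\mathcal C}d>0$.

**Theorem 3.1 (Real angular stability radius for arbitrary matrices).** Let $n\ge2$ and $M\in\mathbb C^{n\times n}$. If $M$ is degenerate, then $\theta_{\mathbb R}(M)=0$. Otherwise the following hold.

(i) Suppose $\mathcal Z\ne\emptyset$, and let $\Theta=\max_{\mathcal Z}d$. Then $\theta_{\mathbb R}(M)=\Theta$ if $\Theta<\pi/2$, and $\theta_{\mathbb R}(M)=\infty$ if $\Theta=\pi/2$.

(ii) If there is an island, then $\mathcal Z=\emptyset$, and $\theta_{\mathbb R}(M)=\inf_{\mathcal C}d$ for every island $\mathcal C$.

(iii) If $\mathcal Z=\emptyset$ and there is no island, then $\theta_{\mathbb R}(M)=0$.

*Proof.* See Section 4.4. ∎

We next take the phase hypothesis of [6], without any symmetry assumption:

$$
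M\text{ is sectorial with phases }\ \pi>\mu_1\ge\dots\ge\mu_n>-\pi/2,\qquad \mu_1-\mu_n<\pi. \tag{10}
$$

If $M$ is sectorial with phases in $(-\pi,\pi)$, then $M$ or $\overline M$ satisfies (10). For $\gamma\in[0,1]$, define

$$
\psi(\gamma)=\min\bigl(\{\varphi\in[\pi/2,\pi):\lambda_2(L(\gamma,\varphi))\le0\}\cup\{\pi\}\bigr).
$$

The sublevel sets of $\psi$ at levels below $\pi$ are projections of compact sets. So $\psi$ is lower semicontinuous and has a minimum value $\psi_*$.

**Theorem 3.2 (One-parameter formula for sectorial matrices).** Let $n\ge2$ and let $M$ satisfy (10).

(i) If $\psi_*=\pi/2$, then $\theta_{\mathbb R}(M)=\infty$.

(ii) If $\psi_*>\pi/2$, then

$$
\theta_{\mathbb R}(M)=\pi-\min_{\gamma\in[0,1]}\psi(\gamma).
$$

In this case $\psi$ is quasiconvex and has a unique minimizer $\gamma_*$. The infimum (5) is attained by $\Delta_w$ for some $w\in\ker L(\gamma_*,\psi_*)$.

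(iii) If $\mu_n>0$, then $M_\gamma$ is sectorial with phases in $(0,\pi)$ for every $\gamma\in(0,1]$, and

$$
\psi_*=\max\Bigl\{\frac\pi2,\ \inf_{\gamma\in(0,1]}\phi_2(M_\gamma)\Bigr\}.
$$

Hence (3) holds whenever the radius is finite.

*Proof.* See Section 4.5. ∎

**Remark 3.3 (The diagonal case).** Let $M=\operatorname{diag}(e^{\mathrm i\mu_j})$ satisfy (10). Put $m=(\mu_1+\mu_2)/2$ and $h=(\mu_1-\mu_2)/2$, and suppose $m>\pi/2$. The eigenvalues of $q_{(t,s)}$ are $-\cos\mu_j-t\sin\mu_j\pm s$. At $(t,s)=(-\cot m,\ \sin h/\sin m)$ they equal

$$
\bigl(\sin(\mu_j-m)\pm\sin h\bigr)/\sin m,
$$

and at most one of these is positive. The corresponding point of $\mathcal Z$ satisfies $\cos\varphi=\cos m/\cos h$, so $\pi-\varphi$ is the value (2). Thus the formula of [6] corresponds to the minimizer $\gamma_*=\sqrt{\tan(\mu_2/2)/\tan(\mu_1/2)}$.

Case (ii) of Theorem 3.1 already occurs for sectorial matrices of order two.

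**Example 3.4 (The third eigenvalue is needed).** Let $0<\tau<\pi/2$ and

$$
M=-U\operatorname{diag}(e^{\mathrm i\tau},2e^{-\mathrm i\tau})U^*.
$$

The numerical range of $M$ is a segment in the open left half-plane that crosses the real axis. The matrix $M-\overline M=U\operatorname{diag}(e^{\mathrm i\tau},-e^{-\mathrm i\tau})U^*$ is invertible, so $M$ is not degenerate. For $w=Uz$,

$$
q_{(t,s)}(w)=(\cos\tau+t\sin\tau)|z_1|^2+2(\cos\tau-t\sin\tau)|z_2|^2+s\operatorname{Re}\bigl((e^{\mathrm i\tau}+2e^{-\mathrm i\tau})z_1z_2\bigr).
$$

This is a Hermitian form in $(z_1,\bar z_2)$ with at least one positive diagonal entry. Hence $\ell_2>0$ everywhere and $\mathcal Z=\emptyset$. Also, $\ell_3>0$ exactly when this Hermitian form has positive determinant, that is, when

$$
t^2\tan^2\tau+s^2\Bigl(1+\frac1{8\cos^2\tau}\Bigr)<1.
$$

This region lies in $\mathcal D_k$ exactly when $k\ge\cot\tau$. By (9) and Theorem 3.1(ii), $\theta_{\mathbb R}(M)=\tau$.

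The attainment statement in Theorem 3.2 turns the example in [6, Prop. 2.4] into a characterization.

**Corollary 3.5 (Equality of the real and complex radii).** Let $M$ satisfy (10) with $\mu_1>\pi/2$. Then $\theta_{\mathbb R}(M)=\theta_{\mathbb C}(M)$ if and only if some $w\ne0$ satisfies $\angle w^*Mw=\mu_1$ and $w^TMw=0$.

*Proof.* If $a(w)>|c(w)|$, then $\angle w^*Mw\in(\pi/2,\mu_1]$. Hence $b(w)>0$ and

$$
\vartheta(w)\ge\arctan\frac{b(w)}{a(w)}=\pi-\angle w^*Mw\ge\pi-\mu_1=\theta_{\mathbb C}(M). \tag{11}
$$

The first inequality is an equality exactly when $c(w)=0$. The claim now follows from Proposition 2.1 and Theorem 3.2(ii). ∎

For prescribed phases with $\mu_1>\pi/2$, the smallest possible radius is $\pi-\mu_1$ [6, Prop. 2.4]. The next result concerns the other extreme.

**Proposition 3.6 (Sharp bound in terms of the phases).** Fix $\mu_1,\dots,\mu_n$ as in (10), and put $\mu_*=\max\{\mu_2,(\mu_1+\mu_n)/2\}$.

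(i) If $\mu_*>\pi/2$, the supremum of $\theta_{\mathbb R}(M)$ over sectorial matrices with these phases is $\pi-\mu_*$.

(ii) If $\mu_*<\pi/2$, some sectorial matrix with these phases has infinite radius.

*Proof.* See Appendix A. ∎

## 4 Proofs of Theorems 3.1 and 3.2

By (7), we must decide when a $k$-witness exists. Let

$$
\mathcal O=\{p\in\mathbb H:\ell_3(p)>0\}.
$$

We show that there are exactly two obstructions: a point of $\mathcal D_k$ with $\ell_2\le0$, and a connected component of $\mathcal O$ contained in $\mathcal D_k$. Linear algebra shows that each of them excludes a witness. For the converse, we assign a mod 2 degree to each component of $\mathcal O$ and compute it at an extremum of $\ell_2$ or $\ell_3$.

**Remark 4.1.** The use of a scaling parameter and a second eigenvalue, with a worst-case perturbation recovered at the optimal scaling, comes from [9]. The link between real perturbations and inequalities involving a Hermitian and a complex quadratic form is developed in [2]. Studying quadratic inequalities through the topology of the inertia regions of their linear combinations is an idea of Agrachev; see [1]. We use no theorem from these three papers.

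Throughout this section,

$$
G=(b,c):\mathbb C^n\to\mathbb R\times\mathbb C,\qquad \nu_k(t,s)=(t/k^2,s).
$$

Thus $q_p=a-p\cdot G$, and $\nu_k(p)$ is an outward normal to the ellipse $|p|_k=1$.

### 4.1 Auxiliary results

**Lemma 4.2 (Recognizing a witness).** Suppose $q_p(w)>0$. If $G(w)=0$, or if $|p|_k\ge1$ and $G(w)=\rho\nu_k(p)$ with $\rho>0$, then $w$ is a $k$-witness.

*Proof.* In the first case $a(w)>0$. In the second,

$$
a(w)>p\cdot G(w)=\rho|p|_k^2\ge\rho|p|_k=\sqrt{k^2b(w)^2+|c(w)|^2}.\qquad∎
$$

**Lemma 4.3 (Separation).** Let $F:E\to\mathbb R^2$ be a pair of quadratic forms on a nonzero finite-dimensional real space. Let $\nu\in\mathbb R^2$, possibly zero, and suppose that no nonzero $w\in E$ has $F(w)\in\mathbb R_{\ge0}\nu$. Then either $F(E)=\mathbb R^2$, or there is $\delta\in\mathbb R^2$ such that $\delta\cdot F$ is positive definite and, if $\nu\ne0$, $\delta\cdot\nu<0$.

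*Proof.* Dines [3] proved that the joint range of two real quadratic forms without a common nontrivial zero is either the plane or a closed convex sector of angle less than $\pi$. In the latter case, the hypothesis implies that $F(E)+\mathbb R_{\ge0}(-\nu)$ is a finitely generated cone containing no line. Take $\delta$ strictly positive on its nonzero elements. ∎

The next lemma uses only that $a$ and $b$ are Hermitian forms and that $c$ is a complex quadratic form.

**Lemma 4.4 (Local behavior of the eigenvalues).** Let $p=(t,s)\in\mathbb H$, and let $E$ be the eigenspace of $q_p$ for $m=\ell_j(p)$.

(a) If $s>0$, then $c$ is real on $E$, so $G(E)\subseteq\mathbb R^2$. If also $\delta\in\mathbb R^2$ and $\delta\cdot G$ is positive definite on $E$, then $\ell_j(p+r\delta)<m<\ell_j(p-r\delta)$ for small $r>0$.

(b) If $s=0$, then $E$ is a complex subspace. If $E=\mathbb Ce$ with $\|e\|=1$, and $\delta_2\ge0$, then as $r\downarrow0$,

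$$
\ell_j(p+r\delta)=m-r\delta_1b(e)-(-1)^jr\delta_2|c(e)|+o(r).
$$

*Proof.* By first-order perturbation theory for symmetric matrices [5, Ch. II], the eigenvalues of $q_{p+r\delta}$ near $m$ are $m-r\kappa_i+o(r)$, where the $\kappa_i$ are the eigenvalues of $\delta\cdot G$ restricted to $E$.

(a) A unit vector $w\in E$ is a critical point of $q_p$ on the unit sphere. The derivative of $q_p(e^{\mathrm i\omega}w)$ at $\omega=0$ is $2s\operatorname{Im}c(w)$, so $\operatorname{Im}c(w)=0$. The inequalities follow because all $\kappa_i$ are positive.

(b) The form $q_p$ is Hermitian, so all its eigenspaces are complex and have even real dimension. If $E=\mathbb Ce$, the eigenvalue $m$ therefore occupies two positions $2i-1,2i$. The eigenvalues of $\delta\cdot G$ on $E$ are $\delta_1b(e)\pm\delta_2|c(e)|$. ∎

**Lemma 4.5 (Removing multiple eigenvalues on the axis).** For each $\varepsilon>0$ there is a Hermitian form $a'$ with $a-\varepsilon\|\cdot\|^2\le a'\le a$ such that, for every real $t$, all eigenspaces of $a'-tb$ are complex lines.

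*Proof.* The Hermitian $n\times n$ matrices with a repeated eigenvalue form a finite union $\Sigma$ of submanifolds of real codimension at least three [8]. Hence $\Sigma+\mathbb Rb$ has measure zero. The forms satisfying the two inequalities contain an open set, so one of them lies outside $\Sigma+\mathbb Rb$. ∎

### 4.2 Two obstructions to a witness

**Proposition 4.6.** If a $k$-witness exists, then $\ell_2>0$ on $\mathcal D_k$, and no component of $\mathcal O$ is contained in $\mathcal D_k$.

*Proof.* Extend the definition $q_P=a-P\cdot G$ to all $P=(t,\sigma)\in\mathbb R\times\mathbb C$. Multiplication by $e^{\mathrm i\omega}$ is an orthogonal map of $\mathbb R^{2n}$ that preserves $a$ and $b$ and multiplies $c$ by $e^{2\mathrm i\omega}$. So $q_{(t,\sigma)}$ and $q_{(t,|\sigma|)}$ have the same eigenvalues.

Let $w$ be a $k$-witness, and let $\mathcal B=\{(t,\sigma):t^2/k^2+|\sigma|^2\le1\}$. By the Cauchy–Schwarz inequality, $q_P$ is positive definite on the real plane $\mathbb Cw$ for every $P\in\mathcal B$. This proves the first assertion.

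Now let $p\in\mathcal O\cap\mathcal D_k$. A three-dimensional subspace on which $q_p$ is positive definite contains a vector $v\ne0$ that is $q_p$-orthogonal to $\mathbb Cw$. In particular, $v\notin\mathbb Cw$.

Requiring $v$ to be orthogonal to $\mathbb Cw$ for the form $\delta\cdot G$ imposes two real linear conditions on $\delta\in\mathbb R\times\mathbb C$. Choose a nonzero solution $\delta$, with its sign such that $\delta\cdot G(v)\le0$. For every $r\ge0$, the vector $v$ is then $q_{p+r\delta}$-orthogonal to $\mathbb Cw$, and $q_{p+r\delta}(v)>0$.

It follows that $q_{p+r\delta}$ is positive definite on $\mathbb Cw\oplus\mathbb Rv$ as long as $p+r\delta\in\mathcal B$. By continuity, this persists slightly beyond the point where the ray leaves $\mathcal B$. Applying $(t,\sigma)\mapsto(t,|\sigma|)$ gives a path in $\mathcal O$ from $p$ to a point outside $\mathcal D_k$. ∎

### 4.3 A degree argument when there is no witness

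In this subsection we fix $k>0$ and assume that there is no $k$-witness.

We use the mod 2 degree of a smooth map between compact connected manifolds without boundary of the same dimension [7, §4]. It is the parity of the number of preimages of any regular value. It is invariant under homotopy, and it is zero if the map is not onto.

Let $p\in\mathcal O$, and let $V$ be a real three-dimensional subspace on which $q_p$ is positive definite. By Lemma 4.2, $G$ has no nontrivial zero in $V$. It therefore induces a smooth map from a real projective plane to a sphere,

$$
G/\|G\|:\mathbb P(V)\to S^2. \tag{12}
$$

The mod 2 degree of (12) does not depend on $V$. To see this, write $v=v_++v_-$ according to the positive and nonpositive spectral subspaces of $q_p$. As $r$ decreases from $1$ to $0$, the maps $v\mapsto v_++rv_-$ move $V$ into the positive spectral subspace through admissible subspaces. The Grassmannian of three-dimensional subspaces of that spectral subspace is connected, so homotopy invariance applies.

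The same $V$ is admissible for all nearby $p$. Hence the degree is constant on each component of $\mathcal O$. We call a component *odd* if this degree is one.

**Lemma 4.7 (Odd components).** If $\mathcal C$ is an odd component of $\mathcal O$, then $\mathcal C\subseteq\mathcal D_k$, and $\ell_2>0$ on all of $\mathbb H$.

*Proof.* Let $p=(t,s)\in\mathcal C$, with $V$ as above. The map (12) is onto, so $G(V)=\mathbb R\times\mathbb C$. If $|p|_k\ge1$, a vector $w\in V$ with $G(w)=\nu_k(p)$ would be a witness by Lemma 4.2. Thus $p\in\mathcal D_k$.

Next choose $w_\pm\in V$ with $G(w_\pm)=(\pm1,0)$. For $(t',s')\in\mathbb H$ and $z\in\mathbb C$,

$$
q_{(t',s')}(zw_\pm)=|z|^2\bigl(q_p(w_\pm)\mp(t'-t)\bigr).
$$

Since $q_p(w_\pm)>0$, the form $q_{(t',s')}$ is positive definite on at least one of the real planes $\mathbb Cw_\pm$. ∎

**Proposition 4.8 (Existence of odd components).** Assume that there is no $k$-witness.

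(a) If $\ell_2>0$ on $\mathcal D_k$, then $\mathcal O$ has an odd component.

(b) Every bounded component $\mathcal C$ of $\mathcal O$ is odd.

*Proof.* Take $a'$ from Lemma 4.5, and let $q'_p$ and $\ell_j'$ be the corresponding forms and eigenvalues. Then $q_p'\le q_p$ and $\ell_j-\varepsilon\le\ell_j'\le\ell_j$.

In case (a), set $j=2$ and let $p$ minimize $\ell'_2$ on $\mathcal D_k$. In case (b), set $j=3$ and let $p$ maximize $\ell_3'$ on $\overline{\mathcal C}$. For small $\varepsilon$ we have $m:=\ell_j'(p)>0$ in both cases. In case (b) this gives $p\in\mathcal O\cap\overline{\mathcal C}=\mathcal C$, so $p$ is a local maximizer of $\ell_3'$ on $\mathbb H$.

It suffices to show that $p=(t,s)$ lies in an odd component. Let $E$ be the eigenspace of $q_p'$ for $m$. Put $\nu=\nu_k(p)$ if $j=2$ and $|p|_k=1$, and put $\nu=0$ otherwise. Since $q_p\ge m\|\cdot\|^2$ on $E$, Lemma 4.2 gives

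$$
G(w)\notin\mathbb R_{\ge0}\nu\qquad\text{for all }w\in E\setminus\{0\}. \tag{13}
$$

*Step 1: $s>0$.* Suppose $s=0$. Then $E=\mathbb Ce$ with $\|e\|=1$, and Lemma 4.4(b) applies.

If $\nu=0$, extremality in the directions $(\pm1,0)$ and $(0,1)$ gives $b(e)=c(e)=0$.

If $\nu\ne0$, then $j=2$ and $t=\pm k$. Every $\delta$ with $t\delta_1<0$ and $\delta_2\ge0$ points into $\mathcal D_k$, so it satisfies $\delta_1b(e)+\delta_2|c(e)|\le0$. This forces $c(e)=0$ and $tb(e)\ge0$.

In both cases $G(e)\in\mathbb R_{\ge0}\nu$, contrary to (13).

*Step 2: $G(E)=\mathbb R^2$.* By Lemma 4.4(a), $G(E)\subseteq\mathbb R^2$. If the inclusion were strict, (13) and Lemma 4.3 would provide a direction $\delta$. In case (a), for small $r>0$ we would have $p+r\delta\in\mathcal D_k$ and $\ell_2'(p+r\delta)<m$. In case (b), we would have $\ell_3'(p-r\delta)>m$. Both contradict the choice of $p$.

*Step 3: a positive subspace.* By Step 2, there are $e,f\in E$ with

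$$
b(e)=b(f)=0,\qquad c(e)=1,\qquad c(f)=-1.
$$

They are linearly independent over $\mathbb R$. The symmetric matrix of $\tilde q=q_p'-m\|\cdot\|^2$ has kernel $E$. Since $c(\mathrm ie)=-1$,

$$
\tilde q(\mathrm ie)=\tilde q(e)+2s=2s>0.
$$

Hence $V=\mathbb Ce+\mathbb Rf$ has real dimension three, and $\tilde q\ge0$ on $V$. Thus $q_p\ge m\|\cdot\|^2$ on $V$, and in particular $p\in\mathcal O$.

*Step 4: the degree on $V$.* There are constants $g,h\in\mathbb C$ such that, for $z\in\mathbb C$ and $r\in\mathbb R$,

$$
b(ze+rf)=2r\operatorname{Re}(\bar zh),\qquad c(ze+rf)=z^2+2gzr-r^2.
$$

The number $g=c(e+f)/2$ is real, because $e+f\in E$. Also $\operatorname{Re}h\ne0$. Otherwise a real root $z$ of $z^2+2gz-1$ would give a zero $ze+f\in E$ of $G$, contrary to (13).

We count the preimages of $(0,1)\in S^2$ under (12), that is, the points with $b=0$ and $c>0$. If $r\ne0$, normalize to $r=1$. Then $c=(z+g)^2-g^2-1>0$ forces $z$ to be real, and $b=0$ forces $z=0$. But this gives $c=-1$. If $r=0$, then $z^2>0$, so $z$ is real. The only preimage is therefore $[e]$.

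In the chart $(r,\eta)\mapsto[(1+\mathrm i\eta)e+rf]$, the linear parts of $b$ and $\operatorname{Im}c$ are $2r\operatorname{Re}h$ and $2\eta$. So $[e]$ is a regular point, and the degree is one. ∎

### 4.4 Proof of Theorem 3.1

The degenerate case is Proposition 2.1(i), so assume that $M$ is not degenerate. For $\theta\in(0,\pi/2)$ we write $k=\cot\theta$.

We first check that $\Phi$ identifies the islands on which $d\ge\theta$ with the components of $\mathcal O$ contained in $\mathcal D_k$. By (8) and (9), those islands correspond to the components of $\mathcal O\cap\{s<1\}$ contained in $\mathcal D_k$. The only point of $\mathcal D_k$ with $s\ge1$ is $(0,1)$.

A component of $\mathcal O$ contained in $\mathcal D_k$ is open in $\mathbb H$, so it omits $(0,1)$ and is a component of $\mathcal O\cap\{s<1\}$. Conversely, let $\mathcal C'\subseteq\mathcal D_k$ be a component of $\mathcal O\cap\{s<1\}$. If $(0,1)$ belonged to $\mathcal O\cap\overline{\mathcal C'}$, then $\mathcal C'$ would contain the open lower half of a disc centered at $(0,1)$. No such half-disc fits in $\mathcal D_k$. Thus $\mathcal C'$ is both open and closed in $\mathcal O$, and is a component of $\mathcal O$.

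(i) The maximum $\Theta$ exists because $\mathcal Z\cap\{d\ge\varepsilon\}$ is compact for every $\varepsilon>0$. If $\theta<\Theta$, then $\mathcal D_k$ contains a point with $\ell_2\le0$. Proposition 4.6 and (7) give $\theta_{\mathbb R}(M)\ge\theta$. Hence $\theta_{\mathbb R}(M)\ge\Theta$, and the radius is infinite if $\Theta=\pi/2$.

If $\Theta<\theta<\pi/2$, then $\ell_2>0$ on $\mathcal D_k$ by (9). In the absence of a $k$-witness, Proposition 4.8(a) and Lemma 4.7 would give $\ell_2>0$ on $\mathbb H$, contrary to $\mathcal Z\ne\emptyset$. So $\theta_{\mathbb R}(M)<\theta$, and (i) follows.

(ii) Let $\mathcal C$ be an island and let $\Theta=\inf_{\mathcal C}d$. Since $\mathcal C$ is relatively open, $0<\Theta<\pi/2$. The set $\Phi(\mathcal C)$ is a component of $\mathcal O$ contained in $\mathcal D_{\cot\Theta}$. By Proposition 4.6 there is no $(\cot\Theta)$-witness, so $\theta_{\mathbb R}(M)\ge\Theta$. Since $\Phi(\mathcal C)$ is bounded, Proposition 4.8(b) and Lemma 4.7 then give $\mathcal Z=\emptyset$.

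If $\Theta<\theta<\pi/2$, then $\Phi(\mathcal C)\not\subseteq\mathcal D_k$. By Proposition 4.8(b) and Lemma 4.7, this is impossible without a $k$-witness. Hence $\theta_{\mathbb R}(M)<\theta$, and (ii) follows.

(iii) Suppose $\theta_{\mathbb R}(M)>0$. By (7), there is no $k$-witness for some $k>0$. Since $\mathcal Z=\emptyset$, we have $\ell_2>0$ on $\mathcal D_k$. Proposition 4.8(a) and Lemma 4.7 give a component of $\mathcal O$ contained in $\mathcal D_k$, and hence an island. This contradicts the hypothesis. ∎

### 4.5 Proof of Theorem 3.2

Under (10), $w^*Mw$ is never a negative real number, so $M$ is not degenerate. The matrix $L(1,\varphi)$ represents the Hermitian form $\operatorname{Im}(e^{-\mathrm i\varphi}w^*Mw)$, and its eigenvalues occur in pairs. Thus $\lambda_2(L(1,\varphi))\le0$ exactly when $\sin(\mu_j-\varphi)\le0$ for all $j$. It follows that

$$
\psi(1)=\max\{\pi/2,\mu_1\}<\pi. \tag{14}
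$$

Hence $\mathcal Z$ contains a point with $\varphi=\psi_*$. Theorem 3.1(i) gives $\theta_{\mathbb R}(M)\ge\pi-\psi_*$, which proves part (i).

*Proof of (ii).* Let $\gamma_0$ be any local minimizer of $\psi$ with $\varphi_0:=\psi(\gamma_0)<\pi$. Since $L(0,\varphi)=\sin\varphi\,L(0,\pi/2)$, we have $\psi(0)\in\{\pi/2,\pi\}$. As $\psi_*>\pi/2$, it follows that $\gamma_0>0$. Put

$$
k=\cot(\pi-\varphi_0),\qquad p=(t,s)=\Phi(\gamma_0,\varphi_0),\qquad \nu=\nu_k(p).
$$

Then $s<1$ and $t=k\sqrt{1-s^2}$. Local minimality implies

$$
\ell_2(p')>0\quad\text{for all }p'\in\mathbb H\text{ near }p\text{ with }|p'|_k<1. \tag{15}
$$

Since $\ell_2(p)\le0$, we get $\ell_2(p)=0$. Let $E=\ker L(\gamma_0,\varphi_0)$ be the corresponding eigenspace. On $E$ we have $a=p\cdot G$. A zero of $G$ in $E$ therefore satisfies $w^*Mw=0$, and so is trivial.

We claim that $\nu\in G(E)$. If $s>0$ and this fails, Lemmas 4.3 and 4.4(a) give a direction $\delta$ with $\delta\cdot\nu<0$ and $\ell_2(p+r\delta)<0$ for small $r>0$. This contradicts (15).

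If $s=0$, then $\gamma_0=1$, $\nu=(1/k,0)$, and $\varphi_0=\mu_1$ by (14). For nonzero $w\in E$, the number $w^*Mw$ is a real multiple of $e^{\mathrm i\mu_1}$. The multiple is positive because $\mu_1-\mu_n<\pi$, so $b(w)>0$. It thus suffices to find a nontrivial zero of $c$ in $E$. One exists if $\dim_{\mathbb C}E\ge2$. Suppose instead that $E=\mathbb Ce$ with $\|e\|=1$ and $c(e)\ne0$. Take $\delta=(-\eta,1)$ with $0<\eta b(e)<|c(e)|$. Lemma 4.4(b) gives $\ell_2(p+r\delta)<0$ for small $r>0$, again contradicting (15). This proves the claim.

Choose $w\in E$ with $G(w)=\nu$. Then

$$
a(w)=p\cdot\nu=1,\qquad c(w)=s<1,\qquad \tan\vartheta(w)=\frac{t/k^2}{\sqrt{1-s^2}}=\frac1k.
$$

By Proposition 2.1(ii), $\Delta_w$ is destabilizing with largest phase $\pi-\varphi_0$. Taking $\gamma_0$ to be a global minimizer proves both the formula and attainment.

For $p'\in\mathcal D_k\setminus\{p\}$ and $z\in\mathbb C\setminus\{0\}$, strict convexity of the ellipse gives

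$$
q_{p'}(zw)\ge|z|^2(1-p'\cdot\nu)>0.
$$

Hence $\ell_2(p')>0$, and $\psi(\gamma)>\varphi_0$ for all $\gamma\ne\gamma_0$. So $\psi$ has exactly one local minimizer with value below $\pi$.

If $\psi$ were not quasiconvex, there would be $\gamma_1<\gamma_2<\gamma_3$ with $\psi(\gamma_2)>\max\{\psi(\gamma_1),\psi(\gamma_3)\}$. Minimizing $\psi$ over $[0,\gamma_2]$ and over $[\gamma_2,1]$ would then produce two such local minimizers, which is impossible.

*Proof of (iii).* If $\mu_n>0$, then $b$ is positive definite, so $\operatorname{Im}M_\gamma=\gamma\operatorname{Im}M_1\succ0$ for $\gamma>0$. For a complex symmetric matrix $A$, we have $\operatorname{Im}A=(A-A^*)/(2\mathrm i)$. Hence $M_\gamma$ is sectorial with phases in $(0,\pi)$, and $L(\gamma,\varphi)$ is congruent to $\operatorname{diag}\bigl(\sin(\phi_j(M_\gamma)-\varphi)\bigr)$. Therefore

$$
\psi(\gamma)=\max\{\pi/2,\phi_2(M_\gamma)\}\qquad(0<\gamma\le1).
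$$

It remains to show that omitting $\gamma=0$ does not change the infimum of $\psi$. This is clear if $\psi(0)=\pi$. If $\psi(0)=\pi/2$, fix $\varphi\in(\pi/2,\pi)$. For small $\gamma>0$,

$$
L(\gamma,\varphi)=L(0,\varphi)+\gamma\cos\varphi\,\operatorname{Im}M_1+O(\gamma^2)\preceq L(0,\varphi),
$$

so $\psi(\gamma)\le\varphi$. Thus $\inf_{(0,1]}\psi=\pi/2$. ∎

## 5 Conclusion

We have determined the real angular stability radius of every complex matrix of order at least two, removing both the symmetry and the sectoriality assumed in [6]. For sectorial matrices with phases in $(-\pi,\pi)$, a finite radius is given by a quasiconvex minimization over one scaling parameter, and an optimal perturbation is built from a null vector at the minimizer. For other matrices the second eigenvalue may be insufficient, and the third eigenvalue completes the description.

Two questions remain. We have not studied efficient numerical methods for locating an island. It would also be of interest to find the smallest phase at which a real perturbation lowers the rank of $I+M\Delta$ by more than one, in analogy with the real perturbation values of [2].

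## Appendix A. Proof of Proposition 3.6

*The upper bound.* We find $w\ne0$ with $c(w)=0$ and $\angle w^*Mw\ge\mu_*$. When $\mu_*>\pi/2$, Proposition 2.1(ii) then gives $\theta_{\mathbb R}(M)\le\vartheta(w)\le\pi-\mu_*$.

A sectorial decomposition of $M$ provides a two-dimensional complex subspace on which $\angle w^*Mw\ge\mu_2$. The form $c$ has a nontrivial zero there. This settles the case $\mu_*=\mu_2$.

For the other case, choose $w_0$ with $\angle w_0^*Mw_0=\mu_1$. Let $R\in\mathbb R^{n\times2}$ have rank two, with $\operatorname{Re}w_0$ and $\operatorname{Im}w_0$ in its range. Then $A=R^TMR$ has phases $\mu_1$ and $\mu'$, where $\mu'\ge\mu_n$. Let $\kappa_1,\kappa_2$ be the eigenvalues of $J^{-1}A$, with eigenvectors $z_1,z_2$, which may coincide. From $Az_j=\kappa_jJz_j$ we obtain

$$
z_j^TAz_j=0,\qquad z_j^*Az_j\in\mathrm i\kappa_j\mathbb R.
$$

Since $\kappa_1\kappa_2=\det A$, the angles $\omega_j=\angle z_j^*Az_j\in[\mu',\mu_1]$ satisfy

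$$
\omega_1+\omega_2\equiv\mu_1+\mu'\pmod\pi.
$$

The two sides differ by at most $\mu_1-\mu'<\pi$, so they are equal. Hence $\omega_j\ge(\mu_1+\mu_n)/2$ for some $j$, and $w=Rz_j$ is the required vector.

*Sharpness and part (ii).* For $0<\varepsilon\le1$, put

$$
D=\operatorname{diag}(e^{\mathrm i\mu_1},e^{\mathrm i\mu_n},e^{\mathrm i\mu_2},\dots,e^{\mathrm i\mu_{n-1}}),\qquad
S=\left(\frac1{\sqrt2}\,U\begin{bmatrix}1&1\\ \varepsilon&-\varepsilon\end{bmatrix}\right)\oplus I_{n-2}.
$$

The matrix $M^{(\varepsilon)}=S^{-*}DS^{-1}$ has the prescribed phases. For $w=Sz$ with $\|z\|=1$, we have $w^*M^{(\varepsilon)}w=z^*Dz$ and

$$
w^TM^{(\varepsilon)}w=\frac1{2\varepsilon}(z_1+z_2)(e^{\mathrm i\mu_1}z_1-e^{\mathrm i\mu_n}z_2)+O(1),
$$

uniformly in $z$ and $\varepsilon$. Here $z_1,z_2$ are the first two coordinates of $z$.

Suppose that $\theta_{\mathbb R}(M^{(\varepsilon)})<\theta\le\pi/2$ along a sequence $\varepsilon\to0$. By Proposition 2.1 and (11), for each such $\varepsilon$ there is a unit vector $z$ with $|c(Sz)|<a(Sz)\le1$ and $\angle z^*Dz>\pi-\theta$.

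Any limit point $z$ of these vectors satisfies $(z_1+z_2)(e^{\mathrm i\mu_1}z_1-e^{\mathrm i\mu_n}z_2)=0$, so $|z_1|=|z_2|$. Then $z^*Dz$ is a nonzero nonnegative combination of $e^{\mathrm i(\mu_1+\mu_n)/2}$ and the $e^{\mathrm i\mu_j}$ with $2\le j\le n-1$. Consequently,

$$
\pi-\theta\le\angle z^*Dz\le\mu_*.
$$

If $\mu_*>\pi/2$, this and the upper bound give $\theta_{\mathbb R}(M^{(\varepsilon)})\to\pi-\mu_*$, which proves (i). If $\mu_*<\pi/2$, the choice $\theta=\pi/2$ leads to a contradiction. So $\theta_{\mathbb R}(M^{(\varepsilon)})=\infty$ for all small $\varepsilon$, which proves (ii). ∎
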